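# A Factor-Two Spectral Law for Value Power Strength in Every Finite Markov Decision Process

Claude

*Autonomous unpublished manuscript*

## Abstract

Value Power Strength (VPS) locates bottlenecks through squared value differences under random rewards. Its spectral justification expands the value function in Laplacian eigenvectors and requires a reversible chain. We remove this requirement. For every finite chain, including reducible and non-diagonalizable ones, the complex Laplacian eigenvalues determine the expected power of the value function within a factor of two. The same factor holds at every scale of its principal components. Consequently, the spectral solution truncated to $K>2k$ terms has expected residual power at most $2K/(K-2k)$ times that of the best $k$ features. In the energy norm of temporal-difference learning, any $K>k$ suffices, and one family of low-frequency subspaces works for all discounts. No bound depends on the number of states, the horizon, a spectral gap or a condition number. The constant two is optimal.

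## 1. Introduction

Hierarchical Reinforcement Learning (RL) shortens long tasks through temporally extended actions, whose subgoals are often bottleneck states. Fei et al. (2026) find such states with Value Power Strength (VPS), the expected squared change in value over one transition, computed from random rewards.

Their Theorem 1 explains why random rewards are informative. Suppose that the policy-induced chain is reversible with stationary distribution $d$, and let $(\mu_j,v_j)$ be the orthonormal eigenpairs of its Laplacian. Then

$$
V=\sum_j\frac{\langle r,v_j\rangle_d}{1-\gamma(1-\mu_j)}\,v_j. \tag{1}
$$

For isotropic rewards, (1) has two consequences. The eigenvalues determine how much VPS each principal component of $V$ carries, and truncating the sum is the best way to compress $V$.

One-way transitions and consumable objects destroy reversibility. Eigenvectors may then be nearly parallel or too few to form a basis. For general non-normal contractions, both consequences of (1) fail by arbitrarily large factors (Section 5). We show that for transition matrices they survive. The reason is that each column of the successor representation is a transform of a hitting time, and these transforms satisfy inequalities that general matrices do not.

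This paper makes three contributions: (1) a two-sided comparison, with constant two and at every scale, between the principal components of value power and the Laplacian eigenvalues of any finite chain; (2) near-optimality of the truncated spectral solution among all feature spaces; and (3) examples showing that the constant is optimal and that several natural strengthenings are false.

## 2. Related Work

Laplacian eigenvectors entered RL as proto-value functions (Mahadevan & Maggioni, 2007). Petrik (2007) bounds their error for diagonalizable transitions through the reward's coordinates in the eigenbasis. For ergodic average-reward problems, Giorgi et al. (2026) bound the squared error of $k$ eigenvectors of the symmetrized Laplacian by $\|\bar r\|_d^2/(\tilde\mu_2\tilde\mu_{k+1})$, where $\tilde\mu_j$ are its eigenvalues and $\bar r$ is the centered reward. That bound concerns mean-square error for a fixed reward and depends on the spectral gap. Ours concerns power under random rewards and compares with the best features for the given chain.

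Among representation methods, the closest are those built on invariant subspaces. Parr et al. (2008) analyze temporal-difference (TD) fixed points on them, and Ghosh & Bellemare (2020) introduce the Schur representation and prove its stability. Le Lan et al. (2023) identify invariant subspaces as critical points of TD representation learning, and note their optimality for random rewards when transitions are symmetric. We use the same subspaces. To our knowledge, no constant-factor guarantee was available for them on general chains.

Our result also relates to eigenvalue comparison. Ky Fan's majorization compares the real parts of eigenvalues with the symmetric part of a matrix in one direction; see Bauer (2012) for directed graphs. Mehta & Schulman (2020) prove a converse for the second eigenvalue of a nonnegative matrix, where a loss polynomial in the dimension is unavoidable. We obtain a dimension-free converse for the traces that govern VPS. For undirected graphs without discounting, total VPS corresponds to the biharmonic Foster identity of Black et al. (2024).

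## 3. Preliminaries

### 3.1. Bellman Expectation Equation

Fix a stationary policy in a Markov Decision Process (MDP) with $n$ states. Its transition matrix $P$ may be any stochastic matrix. For $0<\gamma<1$, put

$$
\mathcal T=I-\gamma P,\qquad G=\mathcal T^{-1},\qquad V=Gr.
$$

Let $\mu_1,\dots,\mu_n\in\mathbb C$ be the eigenvalues of $L=I-P$, with algebraic multiplicity. The eigenvalues of $\mathcal T$ are $\lambda_j=1-\gamma(1-\mu_j)$.

### 3.2. State Weights and Value Power

Throughout, $d$ is a strictly positive distribution, $\beta\in[\gamma,1]$, and

$$
\beta\,dP\le d\quad\text{entrywise}. \tag{2}
$$

A positive stationary distribution satisfies (2) for every $\beta$. For any chain and any $\beta<1$, so does the occupancy distribution $(1-\beta)\rho(I-\beta P)^{-1}$ of a start distribution $\rho$, once unreachable states are discarded. Every finite MDP is therefore covered.

Adjoints and norms refer to $\langle f,g\rangle=\sum_s d(s)f(s)\overline{g(s)}$. We write $\operatorname{Re}A=(A+A^*)/2$, and $\mathbf 1_s$ is the indicator of state $s$. The VPS of a function $f$ is

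$$
\varphi_f(s)=\sum_{s'}P(s,s')\,|f(s)-f(s')|^2 .
$$

Let $B=I-\beta P$ and $H=\operatorname{Re}B$. The *power* of $f$ is $\mathcal E(f)=\langle Hf,f\rangle$. Expanding the square in $\varphi_f$ gives

$$
\mathcal E(f)=\frac\beta2\sum_s d(s)\varphi_f(s)+\frac12\sum_s\big[(1-\beta)d+(d-\beta dP)\big](s)\,|f(s)|^2, \tag{3}
$$

so $H\succeq0$. Two cases are of particular interest.

- If $\beta=1$, then $d$ is stationary and $\mathcal E(f)$ is half the mean VPS.
- If $\beta=\gamma$, then $\mathcal E(f)=\operatorname{Re}\langle\mathcal Tf,f\rangle$ is the energy used to analyze TD learning (Ollivier, 2018).

### 3.3. Random Rewards

A real random reward is *isotropic* if $\mathbb E[r(s)r(s')]=\mathbf 1_s(s')/d(s)$. It then prefers no direction in the inner product of (1), and $\mathbb E\langle Ar,r\rangle=\operatorname{tr}A$ for every matrix $A$.

The QR rewards of Fei et al. (2026) have second-moment matrix $I/n$. They become isotropic after multiplication by $\sqrt{n/d(s)}$, which is a constant when $d$ is uniform. Rewards are isotropic unless stated otherwise.

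### 3.4. Schur Bases

By Schur's theorem, each ordering of the eigenvalues admits an orthonormal basis $v_1,\dots,v_n$ such that

$$
Lv_j-\mu_jv_j\in U_{j-1},\qquad U_j=\operatorname{span}(v_1,\dots,v_j).
$$

Hence $Gv_j-v_j/\lambda_j\in U_{j-1}$. The *spectral solution* and its truncation are

$$
V=\sum_{j=1}^n\langle r,v_j\rangle\,Gv_j,\qquad V_K=\sum_{j=1}^K\langle r,v_j\rangle\,Gv_j\in U_K. \tag{4}
$$

For a reversible chain with stationary $d$, we have $Gv_j=v_j/\lambda_j$, and (4) is exactly (1). The orderings used below allow conjugate eigenvalues to be adjacent. With the real Schur form, $V_K$ is then real whenever $K$ does not split a pair.

## 4. Spectral Solutions without Reversibility

### 4.1. Power Spectrum of Random Rewards

**Definition 1** (Power Spectrum). Let $M=G^*HG$, so that $\mathcal E(V)=\langle Mr,r\rangle$. The *power spectrum* is the list $m_1\ge\dots\ge m_n\ge0$ of eigenvalues of $M$. The optimal error with $k$ features is

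$$
\mathrm{OPT}_k=\inf_{\dim F\le k}\ \mathbb E\,\inf_{f\in F}\mathcal E(V-f).
$$

Put $\nu_j=1-\beta(1-\mu_j)$, so that $\operatorname{Re}\nu_j\ge0$. In the setting of (1), the power spectrum consists of the numbers $\nu_j/\lambda_j^2$. For complex eigenvalues this expression has two natural readings:

$$
w_j=\frac{\operatorname{Re}\nu_j}{|\lambda_j|^2},\qquad z_j=\frac{\nu_j}{\lambda_j^2}.
$$

We compare the lists $x=m,w,z$ through

$$
N_x(t)=\sum_{j=1}^n\frac{x_j}{1+tx_j},\qquad t\ge0 .
$$

Thus $N_m(0)=\mathbb E\,\mathcal E(V)$, and $tN_m(t)$ is a smoothed count of the principal components whose power exceeds $1/t$. The function $N_z$ is real because its terms are real or occur in conjugate pairs.

One direction of the comparison uses only linear algebra, in the manner of Ky Fan's inequality.

**Lemma 1.** *For every Schur basis and $0\le K\le n$,*

$$
\sum_{j>K}m_j=\mathrm{OPT}_K\le\mathbb E\,\mathcal E(V-V_K)=\sum_{j>K}\langle Mv_j,v_j\rangle\le\sum_{j>K}w_j .
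$$

*The last inequality is an equality if $\beta=\gamma$. Moreover, $N_m(t)\le N_w(t)\le N_z(t)$ for all $t\ge0$.*

*Proof.* See Appendix A.1. □

### 4.2. Converse Inequalities

The next two lemmas are the core of the paper. Both use the nonnegativity of $P$.

**Lemma 2.** *For all $t\ge0$, $N_z(t)\le2N_m(t)$.*

*Proof.* See Appendix A.2. □

**Lemma 3.** *If $\beta=\gamma$, then for every state $s$ and all $t\ge0$,*

$$
(\mathcal T+tI)^{-1}(s,s)\le\big[2M(I+2tM)^{-1}\big](s,s).
$$

*In particular, $N_z(t)\le2N_m(2t)$.*

*Proof.* See Appendix A.3. □

Lemma 2 reduces to an inequality for the return time of a single state. Lemma 3 follows from a maximum principle on two copies of the state space, one running forward in time and one backward.

### 4.3. The Spectral Law

**Theorem 1** (Spectral Solution in Every Finite MDP). *Let $P$ be any finite stochastic matrix, let $0<\gamma<1$ and $\gamma\le\beta\le1$, and let $d$ satisfy (2).*

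**(a)** *For every $t\ge0$,*

$$
\frac12\sum_j\frac{z_j}{1+tz_j}\ \le\ \sum_j\frac{m_j}{1+tm_j}\ \le\ \sum_j\frac{w_j}{1+tw_j}\ \le\ \sum_j\frac{z_j}{1+tz_j}.
$$

**(b)** *Order the eigenvalues so that $w_1\ge\dots\ge w_n$. Put $\kappa=1$ if $\beta=\gamma$, and $\kappa=2$ otherwise. For $0\le\kappa k<K\le n$,*

$$
\mathrm{OPT}_K\ \le\ \mathbb E\,\mathcal E(V-V_K)\ \le\ \sum_{j>K}w_j\ \le\ \frac{2K}{K-\kappa k}\,\mathrm{OPT}_k .
$$

**(c)** *Let $\beta=\gamma$, and order the eigenvalues so that $|\mu_1|\le\dots\le|\mu_n|$. For $0\le k<K\le n$,*

$$
\mathbb E\,\mathcal E(V-V_K)=\sum_{j>K}\operatorname{Re}\frac1{1-\gamma(1-\mu_j)}\ \le\ \frac{2}{1-\sqrt{k/K}}\,\mathrm{OPT}_k .
$$

*Proof.* See Appendix A.4. □

By (b), $4k$ spectral terms are always within a factor of four of the best $k$ features, and $O(k/\varepsilon)$ terms are within $2+\varepsilon$. The competing features may depend on $P$, $d$ and $\gamma$, and their coefficients are fitted optimally for each reward.

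In (c), the subspaces $U_K$ can be chosen from $P$ alone. The same low-frequency subspaces are therefore near-optimal for every discount and every weighting that satisfies (2).

The theorem also controls the VPS map. The triangle inequality in $L^2(P(s,\cdot))$ and (3) give

$$
\sum_sd(s)\Big(\sqrt{\varphi_V(s)}-\sqrt{\varphi_{V_K}(s)}\Big)^2\le\frac2\beta\,\mathcal E(V-V_K).
$$

### 4.4. Total VPS under QR Rewards

For total VPS, the constant in the lower bound improves and the rewards need no rescaling.

**Proposition 1.** *Let $\beta=1$ and $Z=LG^2$. Suppose that $\mathbb E[r(s)r(s')]=\sigma_s^2\mathbf 1_s(s')$, and put $\Sigma=\sum_s\sigma_s^2d(s)Z(s,s)$. Then*

$$
\frac{\Sigma}{1+\gamma}\le\mathbb E\,\mathcal E(V)\le2\Sigma .
$$

*For isotropic rewards,*

$$
\frac1{1+\gamma}\sum_j\frac{\mu_j}{\lambda_j^2}\ \le\ \frac12\,\mathbb E\sum_sd(s)\varphi_V(s)\ \le\ \sum_j\frac{\mu_j}{\lambda_j^2}. \tag{5}
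$$

*Proof.* See Appendix A.5. □

Unscaled QR rewards are the case $\sigma_s^2=1/n$. Reversible chains attain the upper bound in (5). For a given spectrum, irreversibility can thus lower the expected total VPS by a factor of at most $1+\gamma$, and it cannot raise it.

## 5. Sharpness Results

We test the theorem on the winning streak chain (Levin & Peres, 2017). Its states are $0,\dots,N$. From state $i$ it moves to $\min(i+1,N)$ with probability $p\in(0,1)$, and to $0$ otherwise. We take $d$ stationary.

**Proposition 2.** *Winning streak chains show (i)–(iv), and a modification of them shows (v).*

1. **(i) The constant two is optimal.** *Let $\beta=1$ or $\beta=\gamma$. The constant $1/2$ in Theorem 1(a) cannot be increased. For any $2\le k\le K$ and $\varepsilon>0$, some instance has $\mathbb E\,\mathcal E(V-V_K)\ge(2-\varepsilon)\mathrm{OPT}_k$ for every Schur basis.*
2. **(ii) The constant $1+\gamma$ is optimal** *in (5), for every $\gamma$.*
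3. **(iii) Extra terms are necessary.** *For $\beta=1$, the ratio $\mathbb E\,\mathcal E(V-V_k)/\mathrm{OPT}_k$ is unbounded.*
4. **(iv) The error criterion matters.** *No absolute constants $C,C'$ make $Ck$ spectral terms $C'$-competitive with the best $k$ features if $\mathcal E$ is replaced by $\|\cdot\|^2$. The same is true if the expectation is replaced by a supremum over $\|r\|\le1$.*
5. **(v) Nonnegativity is necessary.** *If $P$ is only a real contraction with $P\mathbf 1=\mathbf 1$ and $dP=d$, then parts (a) and (b) of Theorem 1 fail with any constants.*

*Proof.* See Appendix A.6. □

## 6. Limitations and Future Work

The truncation guarantees are relative. Isotropic rewards are rough, so $\mathrm{OPT}_k$ itself may be large. The results average VPS over states and do not identify an individual high-VPS state with a sparse cut. They also assume exact Schur vectors, whose estimation we do not study.

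The limiting constant two is optimal, but we have not determined the best dependence on $K/k$. The range $k<K\le2k$ for $\beta>\gamma$, and the case $K=k$ for $\beta=\gamma$, remain open.

## 7. Conclusion

The spectral account of VPS extends from reversible chains to all finite MDPs. Laplacian eigenvalues determine the smoothed power spectrum within an optimal factor of two. The corresponding invariant subspaces match the best features up to constant factors in error and dimension.

# A. Proofs of Main Results

A scalar added to a matrix denotes that multiple of $I$. Put $c=\gamma/\beta$ and $q=\beta/\gamma-1\ge0$. Then

$$
\mathcal T=c(B+q),\qquad\lambda_j=c(\nu_j+q). \tag{6}
$$

## A.1. Proof of Lemma 1

**Step 1: The Optimal Error**

For a subspace $F$, let $\Pi'$ be the orthogonal projection onto $H^{1/2}F$. By isotropy,

$$
\mathbb E\inf_{f\in F}\mathcal E(V-f)=\|(I-\Pi')H^{1/2}G\|_{\mathrm{HS}}^2 .
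$$

The squared singular values of $H^{1/2}G$ are the $m_j$. Its left singular vectors with nonzero singular value lie in the range of $H^{1/2}$. The Eckart–Young theorem therefore gives $\mathrm{OPT}_K=\sum_{j>K}m_j$.

**Step 2: The Truncation Error**

Let $\Pi$ be the orthogonal projection onto $U_K$. Then $V-V_K=G(I-\Pi)r$, so

$$
\mathbb E\,\mathcal E(V-V_K)=\operatorname{tr}\big[(I-\Pi)M(I-\Pi)\big]=\sum_{j>K}\langle Mv_j,v_j\rangle .
$$

This is at least $\mathrm{OPT}_K$ because $V_K\in U_K$.

By (6), $M=c^{-1}\operatorname{Re}G-qG^*G$. Also $\langle Gv_j,v_j\rangle=1/\lambda_j$, which implies $\|Gv_j\|\ge1/|\lambda_j|$. Hence

$$
\langle Mv_j,v_j\rangle\le\frac{c^{-1}\operatorname{Re}\lambda_j-q}{|\lambda_j|^2}=w_j,
$$

with equality when $q=0$.

**Step 3: Comparison at Scale $t$**

The function $\phi(x)=x/(1+tx)$ is increasing and concave on $[0,\infty)$. Jensen's inequality gives

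$$
\langle\phi(M)v_j,v_j\rangle\le\phi(\langle Mv_j,v_j\rangle)\le\phi(w_j).
$$

Summing over $j$ yields $N_m\le N_w$. Next, (6) gives

$$
\operatorname{Re}z_j-w_j=\frac{2q(\operatorname{Im}\nu_j)^2}{c^2|\nu_j+q|^4}\ge0 .
$$

This proves $N_w(0)\le N_z(0)$ and shows that $1+tz_j\ne0$. For $t>0$,

$$
\operatorname{Re}\frac{tz_j}{1+tz_j}=1-\operatorname{Re}\frac1{1+tz_j}\ge1-\frac1{1+t\operatorname{Re}z_j}\ge\frac{tw_j}{1+tw_j}.
$$

Summing completes the proof. □

## A.2. Proof of Lemma 2

By continuity, we may assume $t>0$.

**Step 1: Factorization into Two Resolvents**

Choose $0\le a<b$ with $ab=q^2$ and $a+b=2q+t/c^2$. If $\beta=1$, then $q>0$ and so $a>0$. In every case $\beta/(1+x)<1$ for $x\ge a$, and $R_x=(B+x)^{-1}$ exists for such $x$.

Put $A=(B+a)^*(B+b)$ and $Q=\operatorname{Re}A$. By (6),

$$
\mathcal T^2+tB=c^2(B+a)(B+b),\qquad \mathcal T^*\mathcal T+tH=c^2Q .
$$

In particular $Q\succ0$, and $I+tM=c^2G^*QG$. It follows that

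$$
c^2N_z(t)=\operatorname{tr}(BR_aR_b),\qquad c^2N_m(t)=\operatorname{tr}(HQ^{-1}).
$$

We use the standard inequality $Q^{-1}\succeq\operatorname{Re}(A^{-1})$; see Mathias (1992). It follows from the identity

$$
Q^{-1}-\operatorname{Re}(A^{-1})=(Q^{-1}-A^{-1})^*\,Q\,(Q^{-1}-A^{-1}).
$$

Since $H\succeq0$, all these matrices are real, and $A^{-1}=R_bR_a^*$, we obtain

$$
c^2N_m(t)\ge\operatorname{tr}(R_a^*HR_b).
$$

It therefore suffices to prove, for each state $s$, that

$$
2(R_a^*HR_b)(s,s)\ge(BR_aR_b)(s,s). \tag{7}
$$

**Step 2: Hitting-Time Representation**

Fix $s$. Let $\tau\ge0$ be the hitting time of $s$, and let $\ell\ge1$ be the first return time from $s$. For $x\ge a$, define

$$
h_x(y)=\mathbb E_y\Big[\Big(\frac\beta{1+x}\Big)^\tau\Big],
$$

where $\tau=\infty$ contributes zero. Conditioning on the first step gives $(B+x)h_x=\psi(x)\mathbf 1_s$, with

$$
\psi(x)=1+x-\sum_{i\ge0}\beta^{i+1}\Pr(\ell=i+1)\,(1+x)^{-i}\ \ge\ 1+x-\beta>0. \tag{8}
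$$

Thus $R_x\mathbf 1_s=h_x/\psi(x)$ and $R_x(s,s)=1/\psi(x)$. Taking the inner product of $(B+x)h_x$ with $\mathbf 1$ and using (2),

$$
d(s)\psi(x)=x\langle h_x,\mathbf 1\rangle+\sum_y(d-\beta dP)(y)\,h_x(y)\ \ge\ x\langle h_x,\mathbf 1\rangle. \tag{9}
$$

Two nonincreasing functions of $\tau$ have nonnegative covariance, by Chebyshev's association inequality. Hence

$$
h_a(y)h_b(y)\le\mathbb E_y\Big[\Big(\frac{\beta^2}{(1+a)(1+b)}\Big)^\tau\Big]\le h_{a+b}(y).
$$

Together with (9), this gives

$$
(a+b)\langle h_a,h_b\rangle\le d(s)\,\psi(a+b). \tag{10}
$$

**Step 3: Reduction to a Scalar Inequality**

Using $BR_x=I-xR_x$ and then (10),

$$
\begin{aligned}
2(R_a^*HR_b)(s,s)&=\frac{\langle BR_b\mathbf 1_s,R_a\mathbf 1_s\rangle+\langle R_b\mathbf 1_s,BR_a\mathbf 1_s\rangle}{d(s)}\\
&=\frac1{\psi(a)}+\frac1{\psi(b)}-\frac{(a+b)\langle h_a,h_b\rangle}{d(s)\psi(a)\psi(b)}\\
&\ge\frac{\psi(a)+\psi(b)-\psi(a+b)}{\psi(a)\psi(b)} .
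\end{aligned}
$$

The identity $BR_aR_b=(bR_b-aR_a)/(b-a)$ gives

$$
(BR_aR_b)(s,s)=\frac{b\psi(a)-a\psi(b)}{(b-a)\,\psi(a)\psi(b)} .
$$

After subtraction, (7) follows if $\Lambda(\psi)\ge0$, where $\Lambda$ is the linear functional

$$
\Lambda(f)=\frac{bf(b)-af(a)}{b-a}-f(a+b).
$$

**Step 4: The Scalar Inequality**

The functional $\Lambda$ vanishes on the functions $1$ and $x$. For $u\ge0$,

$$
\Lambda(e^{-ux})=\frac{e^{-u(a+b)}}{b-a}\Big[b(e^{ua}-1)-a(e^{ub}-1)\Big]\le0,
$$

because $x\mapsto e^{ux}-1$ is convex and vanishes at zero. For $i\ge1$,

$$
(1+x)^{-i}=\int_0^\infty e^{-ux}\,\frac{u^{i-1}e^{-u}}{(i-1)!}\,du,
$$

so $\Lambda((1+x)^{-i})\le0$. The series in (8) converges absolutely and has nonnegative coefficients. Therefore $\Lambda(\psi)\ge0$. □

## A.3. Proof of Lemma 3

Here $2M=G+G^*$. By continuity, we may assume $t>0$.

**Step 1: Forward and Backward Copies**

Fix $s$ and let $y=2M(I+2tM)^{-1}\mathbf 1_s$, so that $y=(G+G^*)(\mathbf 1_s-ty)$. Define the real functions

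$$
f=G(\mathbf 1_s-ty),\qquad g=-G^*(\mathbf 1_s-ty).
$$

Then $y=f-g$, and

$$
\mathcal Tf+t(f-g)=\mathbf 1_s,\qquad\mathcal T^*g+t(g-f)=-\mathbf 1_s. \tag{11}
$$

The matrix $P^*(x,x')=d(x')P(x',x)/d(x)$ is nonnegative. We have $\mathcal T\mathbf 1=(1-\gamma)\mathbf 1$, and (2) gives $\mathcal T^*\mathbf 1\ge0$.

**Step 2: Location of the Minimum**

Let $\theta$ be the smallest value taken by $f$ or $g$. Adding the equations in (11) gives $\mathcal Tf+\mathcal T^*g=0$, and hence

$$
\langle f,\mathcal T^*\mathbf 1\rangle+(1-\gamma)\langle g,\mathbf 1\rangle=0 .
$$

If $\theta\ge0$, this forces $g=0$ and then $f=0$, contradicting (11). So $\theta<0$.

If $f(x)=\theta$, the left side of the first equation in (11) at $x$ is at most $(1-\gamma)\theta<0$, which is impossible. Thus $f>\theta$ everywhere, and $g(x)=\theta$ for some $x$. At this state,

$$
\mathcal T^*g(x)\le\theta\,\mathcal T^*\mathbf 1(x)\le0,\qquad g(x)-f(x)<0 .
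$$

The second equation in (11) then forces $x=s$. Hence $g(s)=\theta$.

**Step 3: Comparison**

By (11),

$$
(\mathcal T+t)(f-\theta\mathbf 1)=\mathbf 1_s+t(g-\theta\mathbf 1)-(1-\gamma)\theta\mathbf 1\ \ge\ \mathbf 1_s .
$$

The matrix $(\mathcal T+t)^{-1}$ is entrywise nonnegative, so

$$
y(s)=f(s)-\theta\ge(\mathcal T+t)^{-1}(s,s).
$$

This is the first claim. Since $z_j=1/\lambda_j$, we have $N_z(t)=\operatorname{tr}(\mathcal T+t)^{-1}$. Summing over $s$ gives the second claim. □

## A.4. Proof of Theorem 1

Part (a) combines Lemmas 1 and 2. Lemma 1 also supplies everything in (b) and (c) except their last inequalities.

Write $E_K=\sum_{j>K}w_j$. The case $K=n$ is trivial, and the case $k=0$ follows from (a) at $t=0$. Assume now that $k\ge1$ and $K<n$.

**Step 1: A Common Upper Bound**

For $t>0$, bound the first $k$ terms of $N_m(t)$ by $1/t$ and the others by $m_j$. This gives $N_m(t)\le k/t+\mathrm{OPT}_k$. By Lemma 2, or by Lemma 3 when $\beta=\gamma$,

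$$
N_w(t)\le N_z(t)\le\frac{\kappa k}t+2\,\mathrm{OPT}_k. \tag{12}
$$

**Step 2: Part (b)**

If $w_{K+1}=0$, then $E_K=0$. Otherwise put $x=\kappa k/(K-\kappa k)$ and $t=x/w_{K+1}$.

Each term of $N_w(t)$ with $j\le K$ is at least $x/(t(1+x))=\kappa k/(Kt)$. Each term with $j>K$ is at least $w_j/(1+x)$. Thus

$$
N_w(t)\ge\frac{\kappa k}t+\frac{E_K}{1+x}.
$$

By (12), $E_K\le2(1+x)\mathrm{OPT}_k$. Since $1+x=K/(K-\kappa k)$, this proves (b).

**Step 3: Part (c)**

Now $w_j=\operatorname{Re}(1/\lambda_j)$ and $N_z(t)=\sum_j\operatorname{Re}\,(t+\lambda_j)^{-1}$. Put $\varrho=\max(1-\gamma,\ \gamma|\mu_{K+1}|)$.

For $j\le K$, write $t+\lambda_j=y+\zeta$ with $y=t+1-\gamma$ and $\zeta=\gamma\mu_j$. Then $t\le y\le t+\varrho$ and $0\le\operatorname{Re}\zeta\le|\zeta|\le\varrho$. Consequently,

$$
\frac{|y+\zeta|^2}{y+\operatorname{Re}\zeta}\le y+\operatorname{Re}\zeta+\frac{|\zeta|^2}{y}\le\frac{(t+\varrho)^2}t,
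$$

which says that $\operatorname{Re}\,(t+\lambda_j)^{-1}\ge t/(t+\varrho)^2$.

For $j>K$, put $l=|\lambda_j|$ and $\alpha=\operatorname{Re}\lambda_j\in(0,l]$. Since $\operatorname{Re}\mu_j\ge0$, we have $l^2\ge(1-\gamma)^2+\gamma^2|\mu_j|^2\ge\varrho^2$. Moreover,

$$
(t+\alpha)\,l(l+t)-\alpha(t^2+2t\alpha+l^2)=t(l-\alpha)(l+2\alpha+t)\ge0 .
$$

Hence

$$
\operatorname{Re}\frac1{t+\lambda_j}\ge\frac{\alpha}{l(l+t)}=\frac{w_j}{1+t/l}\ge\frac{w_j}{1+t/\varrho}.
$$

Choose $t$ so that $t/(t+\varrho)=\sqrt{k/K}$. The two estimates give

$$
N_z(t)\ge\frac kt+\big(1-\sqrt{k/K}\big)E_K .
$$

Comparison with (12), where $\kappa=1$, proves (c). □

## A.5. Proof of Proposition 1

Since $\mathbb E\,\mathcal E(V)=\sum_s\sigma_s^2\,\mathcal E(G\mathbf 1_s)$, it suffices to compare $\mathcal E(G\mathbf 1_s)$ with $d(s)Z(s,s)$ for each $s$.

**Step 1: Notation**

The distribution $d$ is stationary and positive, so $P^*$ is stochastic and the return time $\ell$ to $s$ is almost surely finite. Put $h(y)=\mathbb E_y\gamma^\tau$, and let $\tilde h$ be the same function for $P^*$. With

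$$
g=G(s,s)=\frac1{1-\mathbb E\gamma^\ell},
$$

we have $G\mathbf 1_s=gh$ and $G^*\mathbf 1_s=g\tilde h$. Taking inner products with $\mathbf 1$ gives

$$
\langle h,\mathbf 1\rangle=\langle\tilde h,\mathbf 1\rangle=d(s)\,\frac{1-\mathbb E\gamma^\ell}{1-\gamma}. \tag{13}
$$

Here $q=(1-\gamma)/\gamma$ and $LG=\gamma^{-1}I-qG$. Using (13),

$$
\begin{aligned}
\mathcal E(G\mathbf 1_s)&=\langle LG\mathbf 1_s,G\mathbf 1_s\rangle=qg^2\langle h,\mathbf 1-h\rangle,\\
d(s)Z(s,s)&=\langle LG\mathbf 1_s,G^*\mathbf 1_s\rangle=qg^2\langle h,\mathbf 1-\tilde h\rangle=qg^2\langle\tilde h,\mathbf 1-h\rangle .
\end{aligned}
$$

**Step 2: Upper Bound**

For numbers in $[0,1]$, we have $h(1-h)\le h(1-\tilde h)+\tilde h(1-h)$. Therefore $\mathcal E(G\mathbf 1_s)\le2d(s)Z(s,s)$.

**Step 3: Lower Bound**

Put $Y=\gamma^\ell$. Jensen's inequality gives $h(y)^2\le\mathbb E_y\gamma^{2\tau}$. Applying (13) at the discounts $\gamma$ and $\gamma^2$,

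$$
\frac{\mathcal E(G\mathbf 1_s)}{d(s)g^2}\ge q\,\mathbb E\Big[\frac{1-Y}{1-\gamma}-\frac{1-Y^2}{1-\gamma^2}\Big]=\frac{\mathbb E\big[1-Y-(1-Y)Y/\gamma\big]}{1+\gamma}.
$$

On the other hand, $\partial_\gamma G=PG^2$ implies $Z=G-(1-\gamma)\partial_\gamma G$. Differentiating $g$ gives

$$
\frac{Z(s,s)}{g^2}=\mathbb E\big[1-Y-(1-\gamma)\ell\,Y/\gamma\big].
$$

Bernoulli's inequality states that $1-Y\le(1-\gamma)\ell$. Hence $(1+\gamma)\mathcal E(G\mathbf 1_s)\ge d(s)Z(s,s)$.

For isotropic rewards, $\Sigma=\operatorname{tr}Z=\sum_j\mu_j/\lambda_j^2$. This proves the lower bound in (5), and the upper bound is Lemma 1 at $t=0$. □

## A.6. Proof of Proposition 2

**Step 1: Normal Form**

Let $\chi_i$ be the indicator of $\{i,\dots,N\}$. Its stationary mean is $p^i$, and $P\chi_i=p\chi_{i-1}$ for $i\ge1$. The functions

$$
e_i=\frac{\chi_i-p\chi_{i-1}}{\sqrt{p^i(1-p)}},\qquad1\le i\le N,
$$

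form an orthonormal basis of $\mathbf 1^\perp$, as follows from $\chi_i\chi_j=\chi_{\max(i,j)}$. On this subspace $P=\sqrt p\,J$, where $Je_1=0$ and $Je_i=e_{i-1}$. In particular, $N$ of the eigenvalues have $\mu_j=w_j=z_j=1$.

Since $J$ is a single Jordan block, every invariant subspace of dimension at most $K$ lies in $\operatorname{span}(\mathbf 1,e_1,\dots,e_K)$. Lemma 1 then gives, for every Schur basis,

$$
\mathbb E\,\mathcal E(V-V_K)\ge\sum_{i>K}\langle Me_i,e_i\rangle. \tag{14}
$$

Both $\operatorname{span}(\mathbf 1)$ and $\mathbf 1^\perp$ are invariant under $M$. Matrix limits below are taken in the basis $(e_i)$, with $N$ fixed. Let $\Omega$ be the all-ones matrix in that basis. As $p,\gamma\to1$,

$$
G|_{\mathbf 1^\perp}\to(I-J)^{-1},\qquad M|_{\mathbf 1^\perp}\to\operatorname{Re}\,(I-J)^{-1}=\tfrac12(I+\Omega). \tag{15}
$$

The last matrix has unit diagonal. Its eigenvalues are $(N+1)/2$ once and $1/2$ with multiplicity $N-1$.

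**Step 2: Parts (i)–(iii)**

In the limit (15), the right side of (14) tends to $N-K$, while $\limsup\mathrm{OPT}_k\le(N-1)/2$ for $k\ge2$. The ratio of these two quantities tends to two as $N\to\infty$. Likewise, at $t=N^{-1/2}$,

$$
N_z(t)\ge\frac N{1+t},\qquad\limsup N_m(t)\le\frac2t+\frac{N-1}2 .
$$

Letting $N\to\infty$ proves (i).

For (ii), fix $\gamma$, take $\beta=1$, and let $p\to1$. We have $M\mathbf 1=0$ and $M=\gamma^{-1}\operatorname{Re}G-qG^*G$. Therefore

$$
\operatorname{tr}M\to\frac N\gamma-\frac{1-\gamma}\gamma\sum_{i=0}^{N-1}(N-i)\gamma^{2i}=\frac N{1+\gamma}+O_\gamma(1),
$$

whereas $\sum_jz_j=N$.

For (iii), take $\beta=1$ and $K=k=N-1$, and let $\gamma\to0$ and $p\to1$. Then $M|_{\mathbf 1^\perp}\to I-\operatorname{Re}J$. Since $M\mathbf 1=0$, $\mathrm{OPT}_k$ tends to the smallest eigenvalue of this tridiagonal matrix, which is $1-\cos(\pi/(N+1))$. The right side of (14) tends to one.

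**Step 3: Part (iv)**

In the limit (15), $\langle V,e_i\rangle=\sum_{j\ge i}r_j$, where $r_j=\langle r,e_j\rangle$ and $\mathbb E[r_ir_j]=\delta_{ij}$. Let $N$ be a multiple of $2k$. Every invariant subspace of dimension at most $N/2$ has mean-square error at least

$$
\sum_{i>N/2}(N-i+1)>N^2/8 .
$$

Now split $\{1,\dots,N\}$ into $k$ equal intervals. Take as features $\mathbf 1$ and the sum of the $e_i$ over each interval. Replacing each coordinate of $V$ by the last coordinate in its interval gives error

$$
k\sum_{i<N/k}i<N^2/(2k).
$$

Thus $k+1$ features beat $N/2$ spectral terms by a factor exceeding $k/4$, and both $k$ and $N/k$ can be arbitrarily large.

For worst-case rewards, take the unit vector $r$ proportional to $\sum_{i>K}e_i$. Then $V_K=0$ and $\mathcal E(V)\to(N-K+1)/2$. By (15), the two features $G\mathbf 1$ and $G\sum_ie_i$ have limiting worst-case error at most $1/2$.

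**Step 4: Part (v)**

Take $\beta=1$ and keep $P\mathbf 1=\mathbf 1$. On $\mathbf 1^\perp$, replace $P$ by $I-C^{-1}$, where

$$
C=\tfrac12I+\eta\,(I+J)(I-J)^{-1},\qquad\eta>0 .
$$

Then $dP=d$, because $P$ preserves $\mathbf 1^\perp$. Also $\operatorname{Re}C=\frac12I+\eta\Omega\succeq\frac12I$, so $\|Cx-x\|\le\|Cx\|$ for all $x\in\mathbf 1^\perp$. Hence $P$ is a contraction. On $\mathbf 1^\perp$ it is an invertible Möbius function of $J$, so its invariant subspaces are unchanged and (14) still holds.

As $\gamma\to1$, we have $M|_{\mathbf 1^\perp}\to\operatorname{Re}C$, and $M\mathbf 1=0$. The right side of (14) tends to $(N-K)(\frac12+\eta)$, while $\mathrm{OPT}_1\to(N-1)/2$. Letting $\eta\to\infty$ refutes (b) for every $K<N$.

Finally, take $t=1/\eta$, let $\gamma\to1$, and then let $\eta\to\infty$. The $N$ nonzero $z_j$ first tend to $\frac12+\eta$, so $tN_z(t)\to N/2$. Meanwhile $tN_m(t)\to N/(N+1)$. Since $N$ is arbitrary, this refutes (a). □
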